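# An iterated-logarithm limit for station-level effects in space-time quantile regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Covariates such as altitude do not change over time at a monitoring station. We determine how accurately their coefficient can be estimated in the space-time quantile model of Di Battista et al. (2025), when the unknown field has bounded roughness penalty. The $n$ stations are placed at random in a smooth planar domain and read at $m$ equispaced times. The covariate is a smooth trend plus independent site-specific terms, and risk is conditional on the design. For i.i.d. errors with finite variance and Fisher information, the rate $(nm)^{-1/2}$ is attainable if $m=O(n)$ and unattainable if $m/n\to\infty$. In the second case we find the minimax error with its exact constant. Its order is $n^{-1}(\log\log\min\{n,m/n\})^{-1/2}$. Deleting a fixed proportion of readings at random leaves the constant unchanged, whereas outages over fixed time intervals act through the squared intensity of operating stations. When $m\ge n^{5/2+\epsilon}$, the undiscretised penalised pinball estimator, suitably tuned, attains the bound in probability with the same constant. This last result holds for independent heteroscedastic errors whose densities are bounded below near the quantile.

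**KEYWORDS**

Minimax lower bounds, Roughness penalties, Spatio-temporal data, Missing data

## 1. Introduction

Environmental networks usually grow by accumulating readings rather than stations. Yet many explanatory variables take only one value per station. For example, Di Battista et al. (2025) model a high quantile of nitrogen dioxide in Lombardy through altitude, population density and a smooth space-time field. Both covariates are constant in time, so it is not clear how much a longer record says about their effects.

For a fixed basis, Proposition 4.1 of that paper gives consistency and asymptotic normality at the rate $|O|^{-1/2}$, where $|O|$ is the number of readings. It assumes that a limiting Gram matrix of covariates and basis functions is positive definite. This fails for a station-level covariate as soon as the spatial basis can reproduce its values at the stations. Only the smoothness of the field then separates the two terms of the model. We ask how far the rate $|O|^{-1/2}$ extends to this situation.

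Covariates made of a smooth trend and a site-specific part go back to Rice (1986) and Speckman (1988). Dupont et al. (2022) and Gilbert et al. (2023) study them in spatial models with one noisy response per site. For covariates that are themselves spatial fields, Bolin and Wallin (2024) and Datta and Stein (2025) give conditions for consistency, and Huang (2026) obtains minimax rates in a spectral model. These results do not give the risk for long, incomplete records on an irregular network.

The closest general result is the theory of linear functionals over convex classes (Li 1982; Donoho 1994; Armstrong et al. 2026). It expresses the risk, for a given design, through a penalised regression of the covariate on the nuisance space. Our main contribution is to evaluate that regression for the space-time penalty on a random network with missing data. When $m/n\to\infty$, the resulting information is asymptotic to

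$$
8\pi^2\tau^2\,n^2\,\log\log\min\{n,m/n\}\int_0^1\!\!\int_{\mathcal D}\gamma(\mathbf p,t)^2\,d\mathbf p\,dt .
$$

Here $\tau^2$ is the variance of the site-specific part of the covariate, and $n\gamma$ is the intensity of operating stations. From this we obtain a sharp lower bound for all estimators. We then show that the penalised pinball estimator attains it when $m\ge n^{5/2+\epsilon}$.

The information comes from close pairs of stations. Such pairs are familiar in geostatistical design (Diggle and Lophaven 2006) and in variance estimation (Shen et al. 2020). Rakhlin and Zhai (2019) bound Sobolev norms of interpolants by bumps at the nearest-neighbour scale. We use that device too, but here it loses a logarithmic factor, which we recover with the logarithmic cutoff of planar potential theory. We are not aware of an earlier statement of the iterated-logarithm law or of its dependence on missing data.

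Section 2 sets out the model and reduces the risk to a variational quantity. Section 3 states the main results. Section 4 compares three censoring schemes, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Mathematical framework

Let $\mathcal D\subset\mathbb R^2$ be a bounded connected domain with $C^2$ boundary, not necessarily convex. The stations are $\mathbf p_1,\dots,\mathbf p_n\in\mathcal D$ and the times are $t_j=(j-\frac12)/m$, for $j=1,\dots,m$. We observe

$$
y_{ij}=x_i\beta+f(\mathbf p_i,t_j)+e_{ij},\qquad (i,j)\in O, \tag{1}
$$

where $O$ indexes the available readings and the errors have $\alpha$-quantile zero. The *design* consists of the stations, the covariate values and $O$.

### 2.1. Functional embedding

Let $W$ be the space of functions in $H^2(\mathcal D)$ with zero normal derivative on $\partial\mathcal D$. Following Di Battista et al. (2025), set

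$$
V=\{f\in L^2(0,1;W):\partial_t^2f\in L^2(\mathcal D\times(0,1))\},\qquad
P(f)=\int_0^1\!\!\int_{\mathcal D}\{(\Delta f)^2+(\partial_t^2f)^2\}.
$$

With equal smoothing parameters, their estimator minimises

$$
J(\beta,f)=\frac1{|O|}\sum_{(i,j)\in O}\rho_\alpha\big(y_{ij}-x_i\beta-f(\mathbf p_i,t_j)\big)+\frac\lambda2P(f) \tag{2}
$$

over $\mathbb R\times V$, where $\rho_\alpha(u)=u(\alpha-\mathbb 1_{u<0})$. For fixed $R>0$, the minimax risk is

$$
\mathcal R=\inf_{\tilde\beta}\ \sup_{\beta\in\mathbb R,\ P(f)\le R^2}\ \mathbb E\big[\,|\tilde\beta-\beta|\ \big|\ \text{design}\,\big].
$$

The design is held fixed, as in the source model. The field may therefore be confounded with the covariate in any way that its smoothness permits.

### 2.2. Characterisation of the risk

For $\mathbf u\in\mathbb R^n$ and $\mu>0$, define

$$
K_\mu(\mathbf u)=\min_{f\in V}\Big\{\frac\mu m\sum_{(i,j)\in O}\big(u_i-f(\mathbf p_i,t_j)\big)^2+P(f)\Big\}. \tag{3}
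$$

We write $K_\mu=K_\mu(x_1,\dots,x_n)$. This is the cost of imitating the covariate with a smooth field.

**Assumption 1.** *Given the design, the errors are i.i.d. with a fixed density having $\alpha$-quantile zero, finite variance $\sigma^2$ and finite Fisher information $\mathcal I$ for location.*

**Proposition 2.1.** *Under Assumption 1, for every design and every $\mu$ with $K_\mu>0$,*

$$
\frac{R}{\sqrt{K_\mu}}\Big(1-R\sqrt{\mathcal Im/\mu}\Big)\ \le\ \mathcal R\ \le\ \frac{\max\{R,\sigma\sqrt{\mu/m}\}}{\sqrt{K_\mu}}.
$$

*Moreover, every estimator errs by at least $R/\sqrt{K_\mu}$ with probability at least $\frac12(1-R\sqrt{\mathcal Im/\mu})$, at some parameter with $P(f)\le R^2$.*

This is a version of the known reduction cited in Section 1. Appendix A.2 gives the short proof.

## 3. Asymptotic properties

Throughout, $n\to\infty$ and $m=m_n\to\infty$. We write $X_n\asymp_p a_n$ when $X_n/a_n$ and $a_n/X_n$ are both bounded in probability. Fix a partition of $[0,1)$ into half-open intervals $I_1,\dots,I_G$. Station $i$ operates during a set $T_i$ that is a union of some of them.

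**Assumption 2.** *The pairs $(\mathbf p_i,T_i)$ are i.i.d. from a fixed law, and $\mathbf p_i$ has a bounded density $q$. Each reading with $t_j\in T_i$ is retained independently with fixed probability $\theta\in(0,1]$, and no other reading is observed. Setting*

$$
\gamma(\mathbf p,t)=q(\mathbf p)\,\mathbb P(t\in T_i\mid \mathbf p_i=\mathbf p),\qquad \Gamma=\int_0^1\!\!\int_{\mathcal D}\gamma^2,
$$

*we have $\Gamma>0$.*

**Assumption 3.** *$x_i=\chi(\mathbf p_i)+\xi_i$ for a fixed $\chi\in W$. The $\xi_i$ are i.i.d. from a fixed bounded law with mean zero and variance $\tau^2>0$, independently of the variables in Assumption 2.*

Assumption 2 allows scattered gaps, outages of single stations, and entire unobserved space-time regions. Put

$$
L(\mu)=\log\log\min\{n,\mu/n\}.
$$

**Theorem 3.1.** *Let Assumptions 2 and 3 hold.*

*(a) If $m=O(n)$ and $\mu/m$ is a positive constant, then $K_\mu\asymp_p nm$.*

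*(b) If $m\ge n$ and $\mu=\mu_n$ is deterministic with $\mu/n\to\infty$, then*

$$
\frac{K_\mu}{n^2L(\mu)}\ \xrightarrow{\ p\ }\ 8\pi^2\tau^2\,\Gamma .
$$

The proof occupies Appendices A.3 and A.4. Informally, let $\delta=n^{-1/2}$ be the typical spacing. Separating two stations at distance $r\ll\delta$ by one unit costs about $4\pi/\{r^2\log(\delta/r)\}$ for each unit of time during which both operate. The number of pairs at distance $r$ is proportional to $n^2r\,dr$. The total cost thus involves $\int dr/\{r\log(\delta/r)\}$. This integral is cut off below by the closest pair, at $r\approx1/n$, or by the noise, at $r\approx\mu^{-1/2}$.

Our main result concerns the quantity

$$
a_{n,m}=\frac{R}{\pi\tau\,n\,\sqrt{8\,\Gamma\,\log\log\min\{n,m/n\}}}.
$$

**Theorem 3.2.** *Let Assumptions 1–3 hold.*

*(a) If $m=O(n)$, then $\mathcal R\asymp_p(nm)^{-1/2}$.*

*(b) If $m/n\to\infty$, then $\mathcal R/a_{n,m}\to1$ in probability. Moreover, for each $\epsilon>0$ and with probability tending to one over the design, every estimator satisfies*

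$$
\sup_{\beta,\ P(f)\le R^2}\mathbb P\big(|\tilde\beta-\beta|\ge(1-\epsilon)a_{n,m}\ \big|\ \text{design}\big)\ge\tfrac12-\epsilon .
$$

Since $|O|\asymp_p nm$, part (b) gives $\sqrt{|O|}\,\mathcal R\to\infty$. The rate $|O|^{-1/2}$ is therefore lost as soon as $m/n$ diverges. The limit does not involve $\sigma$, $\alpha$ or $\theta$. Once $m\ge n^{1+\epsilon}$, it does not involve $m$ either, because $L(m)\sim\log\log n$.

The upper bound in Theorem 3.2 uses a linear estimator, which relies on identically distributed errors. For long records, the pinball estimator attains the same bound without that restriction and without moments.

**Assumption 4.** *Given the design, the errors are independent with $\alpha$-quantile zero. Their densities are at least $\pi_-$ on $[-e_0,e_0]$, for fixed $\pi_-,e_0>0$.*

**Theorem 3.3.** *Let Assumptions 2–4 hold. Let $\lambda=\lambda_n$ be deterministic, with*

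$$
(nm)^{4/7}\lambda\to\infty,\qquad \lambda\le n^{-2-\epsilon_0}\quad\text{for some }\epsilon_0>0. \tag{4}
$$

*For each $\epsilon>0$, consider the event that (2) has a minimiser and that every minimiser satisfies*

$$
|\hat\beta-\beta|\le(1+\epsilon)\,a_{n,m}.
$$

*The infimum of its conditional probability, over $\beta$, $P(f)\le R^2$ and the error laws of Assumption 4, tends to one in probability.*

If $m\ge n^{5/2+\epsilon}$, condition (4) holds for $\lambda=(nm)^{-4/7}\log n$. If $m\ge n^{3+\epsilon}$, it also holds for $\lambda=(nm)^{-1/2}$, the order considered by Di Battista et al. (2025). These choices require no knowledge of $R$, $\tau$ or $\Gamma$. Theorems 3.2 and 3.3 are proved in Appendices A.5 and A.6.

## 4. Comparison of censoring schemes

Take uniformly placed stations in a domain of unit area, and let $m/n\to\infty$. Each of the following schemes removes half of the data.

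| Scheme | $\theta$ | $\gamma$ | $\Gamma$ | Limiting risk relative to complete data |
|---|---|---|---|---|
| Readings deleted independently | $1/2$ | $1$ | $1$ | $1$ |
| Half of the space-time domain unobserved | $1$ | $0$ or $1$ | $1/2$ | $\sqrt2$ |
| Each station off with probability $1/2$ on each $I_l$ | $1$ | $1/2$ | $1/4$ | $2$ |

The first two schemes are of the kinds simulated by Di Battista et al. (2025), who found regional gaps the harder of the two. For station-level coefficients, independent outages are worse still, because a close pair contributes at leading order only while both of its stations operate.

More generally, let $\kappa=\iint\gamma$ be the operating fraction. The Cauchy–Schwarz inequality and $\gamma\le1$ give $\kappa^2\le\Gamma\le\kappa$. For a given operating fraction, regional outages are therefore the least harmful pattern, and homogeneous independent outages the most harmful.

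## 5. Discussion

The lower bound covers every estimator, and hence every mesh and every rule for selecting smoothing parameters. It remains a lower bound when further covariates with unknown coefficients are added.

The iterated logarithm is due to the irregularity of the network. If all stations are at distance at least $cn^{-1/2}$ from each other and from the boundary, inequality (5) below gives $K_\mu=O(n^2)$ for bounded covariates. The risk is then at least of order $1/n$, however long the record.

The upper bounds have narrower scope. Theorem 3.3 concerns the undiscretised estimator with deterministic $\lambda$, and we have not shown that the exponent $5/2$ is necessary. For $n\ll m\lesssim n^{5/2}$ we prove attainment only under Assumption 1. Finally, $\log\log n$ grows so slowly that the constant should not be read as a numerical approximation for networks of ordinary size. For a given network, Proposition 2.1 provides finite-sample bounds that require only the solution of (3).

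## Appendix A. Proofs

Constants $c,C>0$ depend only on the fixed quantities in the assumptions, unless a subscript indicates otherwise. For functions, $\|\cdot\|$ is the $L^2$ norm.

### A.1. Regularity of the field

**Lemma A.1.** *(i) If $g\in W$, then $g$ minus its mean has a compactly supported extension $\tilde g$ with $\|\tilde g\|_{H^2(\mathbb R^2)}\le C\|\Delta g\|$.*

*(ii) If $f\in V$, there is an affine function $\ell(t)$ such that*

$$
\|f-\ell\|_{H^2(\mathcal D\times(0,1))}+\sup_{\mathbf p}\|f(\mathbf p,\cdot)-\ell\|_{H^1(0,1)}\le CP(f)^{1/2}.
$$

*Proof.* Part (i) is the $H^2$ estimate for the Neumann problem (Grisvard 1985, Chapter 2), followed by Sobolev extension.

For (ii), write $f=\bar f(t)+f^\circ$, where $\bar f$ is the spatial mean. Since $\|\bar f''\|\le CP(f)^{1/2}$, the function $\bar f$ lies within $CP(f)^{1/2}$ of an affine $\ell$ in $H^2(0,1)$. By (i), the norm of $f^\circ$ in $L^2(0,1;H^2(\mathcal D))$ is at most $CP(f)^{1/2}$, and so is $\|\partial_t^2f^\circ\|$. The intermediate derivative theorem (Lions and Magenes 1972, Chapter 1, Theorem 2.3) then bounds $\partial_tf^\circ$ in $L^2(0,1;H^1(\mathcal D))$. This controls the first term.

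For the second, extend $f-\ell$ to $H^2(\mathbb R^3)$. Apply Cauchy–Schwarz to the spatial Fourier inversion integral, using $\int_{\mathbb R^2}(1+|\zeta|^2+\omega^2)^{-2}d\zeta=\pi/(1+\omega^2)$. ∎

In particular, elements of $V$ are continuous, and $P^{1/2}$ is a Hilbert norm modulo affine functions of time. The minimum in (3) is therefore attained, and $K_\mu(\mathbf u)=\mathbf u^\top M\mathbf u$ for a positive semidefinite matrix $M$. We write $P(\cdot,\cdot)$ for the bilinear form of $P$.

### A.2. Proof of Proposition 2.1

Let $f_\mu$ attain (3) at $\mathbf u=(x_1,\dots,x_n)$, and put $b=R/\sqrt{K_\mu}$. The two parameters $\pm(b,-bf_\mu)$ have penalty at most $R^2$. Their vectors of quantiles differ by a vector of squared length at most $4R^2m/\mu$.

A shift by $u$ moves the square root of the error density by at most $|u|\sqrt{\mathcal I}/2$ in $L^2$. Squared Hellinger distance is subadditive over products, so the two data laws have total variation distance at most $v=R\sqrt{\mathcal Im/\mu}$. For any estimator, the two risks then sum to at least $2b(1-v)$. The two probabilities of an error of size at least $b$ sum to at least $1-v$. This gives both lower bounds.

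For the upper bound, take $\tilde\beta=\sum_O\omega_{ij}y_{ij}$ with

$$
\omega_{ij}=\frac{\mu\{x_i-f_\mu(\mathbf p_i,t_j)\}}{mK_\mu}.
$$

The normal equations of (3) read $\sum_O\omega_{ij}w(\mathbf p_i,t_j)=P(f_\mu,w)/K_\mu$ for all $w\in V$. Taking $w=1$ and $w=f_\mu$ gives $\sum\omega_{ij}=0$ and $\sum\omega_{ij}x_i=1$. The common error mean thus cancels, and the bias is $P(f_\mu,f)/K_\mu$. Consequently,

$$
\mathbb E(\tilde\beta-\beta)^2\le\frac{R^2P(f_\mu)+\sigma^2(\mu/m)\{K_\mu-P(f_\mu)\}}{K_\mu^2}\le\frac{\max\{R^2,\sigma^2\mu/m\}}{K_\mu}.\qquad∎
$$

### A.3. Local bounds

Put $\delta=n^{-1/2}$ and $r_{ik}=|\mathbf p_i-\mathbf p_k|$. Let $r_i=\min_{k\ne i}r_{ik}$, let $d_i$ be the distance from $\mathbf p_i$ to $\partial\mathcal D$, and set $s_i=\min\{r_i,d_i\}$.

The discs of radius $s_i/2$ around the stations are disjoint and lie in $\mathcal D$. In (3), use either $f=0$ or a sum of time-constant smooth bumps of height $u_i$ on these discs. This gives

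$$
K_\mu(\mathbf u)\le\min\Big\{\mu|\mathbf u|^2,\ C\sum_iu_i^2s_i^{-2}\Big\}. \tag{5}
$$

The next two lemmas sharpen this for the diagonal entries $M_{ii}$. They involve a large constant $A$ and the function

$$
\phi_0(r)=\frac{4\pi}{r^2\log(\delta/r)}.
$$

**Lemma A.2.** *For every $\epsilon>0$, the following holds for all sufficiently large $A$ and $n$. Suppose that $r=r_{ik}\le\delta/A$ and $d_i\ge\delta$, and that no third station lies within $2\delta/\log(\delta/r)$ of $\mathbf p_i$. Then*

$$
M_{ii}\le(|T_i\cap T_k|+C\epsilon)\,\phi_0(r).
$$

*Proof.* Choose coordinates $\mathbf z=(z_1,z_2)$ with $\mathbf p_k=0$ and $\mathbf p_i=(r,0)$. Put $s=\delta/\log(\delta/r)$ and $\Lambda=\log(s/r)$. Take a smooth $\vartheta$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $\int\vartheta'^2\le1+\epsilon$. Define

$$
g(\mathbf z)=\frac{z_1}{r}\,\vartheta\Big(\frac{\log(|\mathbf z|/r)}{\Lambda}\Big).
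$$

Then $g(\mathbf p_i)=1$ and $g(\mathbf p_k)=0$. Its support lies in $\{|\mathbf z|\le s\}$, which is inside $\mathcal D$ and contains no other station. Since $\Delta g=z_1r^{-1}|\mathbf z|^{-2}(2\vartheta'/\Lambda+\vartheta''/\Lambda^2)$, we have

$$
\|\Delta g\|^2=\frac{\pi}{r^2}\Big(\frac4\Lambda\int\vartheta'^2+\frac1{\Lambda^3}\int\vartheta''^2\Big)\le(1+2\epsilon)\phi_0(r)
$$

for large $A$. Also $\|g\|\le Cs^2/r$.

Let $g_0$ be a smooth bump on the same disc, equal to one at both stations, with $\|\Delta g_0\|\le C/s$ and $\|g_0\|\le Cs$. Let $\eta_i(t)\in[0,1]$ be smooth, equal to one on $T_i$ and zero outside its $\epsilon$-neighbourhood. Define $\eta_k$ likewise. There are finitely many possible sets $T_i$, so the first two derivatives of these cutoffs can be bounded by $C_\epsilon$. Set

$$
f=\eta_i\,\{\eta_k\,g+(1-\eta_k)\,g_0\}.
$$

This field equals one at every reading of station $i$ and zero at every other reading. Therefore

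$$
M_{ii}^{1/2}\le P(f)^{1/2}\le\|\eta_i\eta_k\|\,\|\Delta g\|+C/s+C_\epsilon(s^2/r+s).
$$

Here $\|\eta_i\eta_k\|^2\le|T_i\cap T_k|+C\epsilon$. The last two terms are at most $\epsilon\,\phi_0(r)^{1/2}$ for large $A$ and $n$. ∎

For the reverse inequality, put $h=\delta\log A$ and $B=\lceil\log\log A\rceil$. Split each $I_l$ into half-open blocks with lengths in $[B/m,2B/m]$. This is possible for large $m$, and each block contains at least $B$ of the times $t_j$. The *anchor discs* of station $i$ are three discs of radius $h/10$, centred at distance $h/2$ from $\mathbf p_i$ in three fixed directions $120^\circ$ apart.

For $r_{ik}\le\delta/A$, define a set $U_{ik}\subset T_i\cap T_k$ as follows.

- If $d_i<2h$, or a third station lies within $\delta/A$ of $\mathbf p_i$, then $U_{ik}$ is empty.
- Otherwise, consider each $I_l\subset T_i\cap T_k$ for which every anchor disc contains a station operating on $I_l$. Select the one of lowest index in each disc. Include in $U_{ik}$ each block of $I_l$ containing a time at which $i$, $k$ and these three anchors are all observed.

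**Lemma A.3.** *For large $A$ and $r=r_{ik}\le\delta/A$,*

$$
M_{ii}\ge|U_{ik}|\,\Big\{r\sqrt{\frac{\log(h/r)}{4\pi}}+Cr+C\sqrt{B/\mu}+CB/m\Big\}^{-2}.
$$

*Proof.* Assume $U_{ik}\neq\emptyset$. Fix an interval with anchors $\mathbf z_1,\mathbf z_2,\mathbf z_3$. They form a uniformly nondegenerate triangle at scale $h$. Hence there are coefficients $|c_a|\le Cr/h$ for which

$$
\nu(g)=g(\mathbf p_i)-g(\mathbf p_k)-\sum_{a=1}^3c_ag(\mathbf z_a)
$$

vanishes on affine functions. We claim that

$$
|\nu(g)|\le r\Big(\sqrt{\frac{\log(h/r)}{4\pi}}+C\Big)\|\Delta g\|,\qquad g\in W. \tag{6}
$$

Let $u(\mathbf z)=\nu\big((2\pi)^{-1}\log|\mathbf z-\cdot|\big)$. With $\tilde g$ from Lemma A.1, we have $\nu(g)=\int_{\mathbb R^2}u\,\Delta\tilde g$. Write $\varrho=|\mathbf z-\mathbf p_i|$.

On $\{\varrho\ge2h\}$, a second-order Taylor expansion gives $|u|\le Crh/\varrho^2$. This region contributes at most $Cr\|\Delta g\|$.

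The disc $\{\varrho<2h\}$ lies in $\mathcal D$, so $\Delta\tilde g=\Delta g$ there. Since $\sum c_a=0$, the anchor part of $u$ is $-(2\pi)^{-1}\sum c_a\log(|\mathbf z-\mathbf z_a|/h)$, whose norm on this disc is at most $Cr$. The pair part has norm at most $Cr$ on $\{\varrho<2r\}$. On $\{2r\le\varrho<2h\}$ it equals

$$
\frac{(\mathbf p_k-\mathbf p_i)\cdot(\mathbf z-\mathbf p_i)}{2\pi\varrho^2}+O(r^2/\varrho^2).
$$

The first term has squared norm $r^2\log(h/r)/(4\pi)$, and the remainder has norm at most $Cr$. This proves (6).

Now let $f$ attain (3) at the $i$th unit vector, so that the minimum is $M_{ii}$. On each interval with anchors, put $F(t)=\nu(f(\cdot,t))$, using that interval's contrast. Integrating (6) over time gives

$$
\|F\|_{L^2(U_{ik})}\le r\Big(\sqrt{\frac{\log(h/r)}{4\pi}}+C\Big)M_{ii}^{1/2}.
$$

In each block of $U_{ik}$, choose a time $t_j$ at which all five stations are observed. Then $1-F(t_j)$ is a combination, with bounded coefficients, of five residuals in (3). Summing over blocks gives $\sum|1-F(t_j)|^2\le CmM_{ii}/\mu$.

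Since $\nu$ annihilates functions of time alone, Lemma A.1(ii) gives $\|F'\|_{L^2(I_l)}\le CM_{ii}^{1/2}$ on each of the at most $G$ intervals. Blocks have length at most $2B/m$, so

$$
\|1-F\|_{L^2(U_{ik})}\le C\big(\sqrt{B/\mu}+B/m\big)M_{ii}^{1/2}.
$$

The triangle inequality $|U_{ik}|^{1/2}\le\|F\|_{L^2(U_{ik})}+\|1-F\|_{L^2(U_{ik})}$ completes the proof. ∎

### A.4. Proof of Theorem 3.1

We first evaluate $\operatorname{tr}M$ and then pass to $K_\mu$. All limits in $n$ are taken with $A$ fixed.

**Step 1: sums over close pairs.** In case (a), let $\phi(r)=\mathbb 1\{r\le\delta/A\}$. In case (b), write $L=L(\mu)$ and let

$$
\phi(r)=\phi_0(r)\,\mathbb 1\{r_*\le r\le\delta/A\},\qquad r_*=\max\{n^{-1},\mu^{-1/2}\}.
$$

Put $\Phi=\int_{\mathbb R^2}\phi(|\mathbf z|)\,d\mathbf z$. In case (a), $\Phi=\pi/(A^2n)$. In case (b),

$$
\Phi=8\pi^2\{\log\log(\delta/r_*)-\log\log A\}\sim8\pi^2L.
$$

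Define

$$
S=\sum_{i\ne k}\phi(r_{ik})|T_i\cap T_k|,\qquad Z=\sum_{i\ne k}\phi(r_{ik})\big(|T_i\cap T_k|-|U_{ik}|\big)\ge0.
$$

Extend $\gamma$ by zero outside $\mathcal D$. Continuity of translations in $L^2$ gives

$$
\mathbb ES=n(n-1)\iiint\gamma(\mathbf p,t)\gamma(\mathbf p+\mathbf z,t)\phi(|\mathbf z|)\,d\mathbf z\,d\mathbf p\,dt=(\Gamma+o(1))\,n^2\Phi .
$$

As $S$ is a U-statistic of order two, $\operatorname{Var}S\le Cn^2\int_{\mathbb R^2}\phi^2+Cn^3\Phi^2$. In case (a), $\int\phi^2=\Phi$. In case (b), $\int\phi^2\le Cr_*^{-2}\le Cn^2$. The variance is $o(n^4\Phi^2)$ in both cases, so

$$
S/(n^2\Phi)\xrightarrow{\ p\ }\Gamma. \tag{7}
$$

To bound $Z$, let $\gamma_l$ be the value of $\gamma$ on $I_l$. Condition on the positions and operating sets of $i$ and $k$, with $r_{ik}\le\delta/A$. For $t\in I_l\subset T_i\cap T_k$, the probability that $t\notin U_{ik}$ is at most

$$
\mathbb 1\{d_i<2h\}+CA^{-2}+\sum_{\text{anchor discs }Q}\Big(1-\int_Q\gamma_l\Big)^{n-2}+(1-\theta^5)^B .
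$$

By Lebesgue's differentiation theorem, $n\int_Q\gamma_l\to\pi\gamma_l(\mathbf p_i)\log^2A/100$ for almost every value of $\mathbf p_i$. Since $q$ is bounded, dominated convergence yields

$$
\limsup_n\frac{\mathbb EZ}{n^2\Phi}\le C\sum_l\int\gamma_l\Big\{A^{-2}+e^{-\pi\gamma_l\log^2A/100}+(1-\theta^5)^B\Big\}=:\epsilon_A, \tag{8}
$$

and $\epsilon_A\to0$ as $A\to\infty$.

**Step 2: lower bound on the trace.** For each $i$, at most one $k$ has $U_{ik}\ne\emptyset$.

In case (a), the braces in Lemma A.3 are at most $C_Am^{-1/2}$, so $\operatorname{tr}M\ge c_Am(S-Z)$. By (7), (8) and Markov's inequality, $\operatorname{tr}M\ge c'_Anm$ with probability at least $1-C\epsilon_A-o(1)$. Inequality (5) gives $\operatorname{tr}M\le n\mu$. As $A$ is arbitrary, $\operatorname{tr}M\asymp_p nm$.

In case (b), on the support of $\phi$ we have $r\ge\mu^{-1/2}$, $r\ge1/n\ge1/m$ and $\log(\delta/r)\ge\log A$. The braces are then at most

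$$
r\Big\{\sqrt{\frac{\log(\delta/r)+\log\log A}{4\pi}}+CB\Big\}\le(1+\epsilon_A')\,\phi_0(r)^{-1/2},
$$

where $\epsilon_A'\to0$ as $A\to\infty$. Thus $\operatorname{tr}M\ge(1+\epsilon'_A)^{-2}(S-Z)$. Apply (7) and (8), and then let $A\to\infty$. For every $\epsilon>0$, this gives

$$
\mathbb P\big\{\operatorname{tr}M<(1-\epsilon)\,8\pi^2\Gamma n^2L\big\}\to0. \tag{9}
$$

**Step 3: upper bound on the trace in case (b).** We have $\mathbb P(d_i\le y)\le Cy$ and $\mathbb P(r_i\le y)\le Cny^2$. Hence

$$
\mathbb P\big(\min_is_i\le y/n\big)\le C(y+y^2). \tag{10}
$$

In particular, the event $\mathcal E=\{\min_is_i\ge1/(n\sqrt L)\}$ has probability tending to one.

Call $i$ *regular* if $r_i\ge r_*$ and the hypotheses of Lemma A.2 hold with its nearest neighbour. The regular stations contribute at most $\mathbb ES+C\epsilon n^2\Phi$ to $\mathbb E\operatorname{tr}M$.

For the other stations, (5) gives $M_{ii}\le Cd_i^{-2}+C\min\{\mu,r_i^{-2}\}$. On $\mathcal E$, the terms $d_i^{-2}$ have expected sum at most $Cn^2\sqrt L$. We split the remaining terms into three groups.

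- Stations with $r_i>\delta/A$ contribute at most $CA^2n^2$.
- Stations with $r_i<r_*$ contribute, in expectation on $\mathcal E$, at most
$$
Cn^2\int_{1/(n\sqrt L)}^{r_*}\min\{\mu,r^{-2}\}\,r\,dr\le Cn^2(1+\log L).
$$
- The rest have $r_*\le r_i\le\delta/A$, and either $d_i<\delta$ or a third station within $2\delta/\log(\delta/r_i)$. Summing over ordered pairs, their expected contribution is at most
$$
Cn^2\int_{r_*}^{\delta/A}\Big\{\delta+\frac1{\log^2(\delta/r)}\Big\}\frac{dr}r\le Cn^2 .
$$

All these contributions are $o(n^2L)$. Since $\epsilon$ is arbitrary, the variable $X_n=\mathbb 1_{\mathcal E}\operatorname{tr}M/(8\pi^2\Gamma n^2L)$ satisfies $\limsup\mathbb EX_n\le1$. By (9), $\mathbb E(1-X_n)_+\to0$. It follows that $\mathbb E|X_n-1|\to0$, and so

$$
\operatorname{tr}M/(n^2L)\xrightarrow{\ p\ }8\pi^2\Gamma .
$$

**Step 4: from the trace to $K_\mu$.** The matrix $M$ is independent of $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$. Given $M$, the form $\boldsymbol\xi^\top M\boldsymbol\xi$ has mean $\tau^2\operatorname{tr}M$ and variance at most

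$$
C\operatorname{tr}(M^2)\le C\|M\|_{\rm op}\operatorname{tr}M .
$$

By (5) and (10), $\|M\|_{\rm op}\le\mu$ in case (a) and $\|M\|_{\rm op}=O_p(n^2)$ in case (b). In both cases $\|M\|_{\rm op}=o_p(\operatorname{tr}M)$. Therefore $K_\mu(\boldsymbol\xi)=\tau^2\operatorname{tr}M\,(1+o_p(1))$.

Finally, $K_\mu(\cdot)^{1/2}$ is a seminorm, and taking $f=\chi$ in (3) bounds its value at the trend by $\|\Delta\chi\|$. Hence $|K_\mu^{1/2}-K_\mu(\boldsymbol\xi)^{1/2}|\le\|\Delta\chi\|$, which is negligible. ∎

### A.5. Proof of Theorem 3.2

For the upper bounds, use Proposition 2.1 with $\mu=R^2m/\sigma^2$. For the lower bound in (a), use $\mu=4R^2\mathcal Im$. Theorem 3.1(a) then gives part (a).

For (b), note that $L(sm)\sim L(m)$ for every fixed $s>0$. Theorem 3.1(b) thus gives $R/\sqrt{K_{sm}}=a_{n,m}(1+o_p(1))$. This proves the upper bound. Both lower bounds follow from Proposition 2.1 with $\mu=sm$, on letting $s\to\infty$ after $n\to\infty$. ∎

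### A.6. Proof of Theorem 3.3

We follow the standard argument for penalised M-estimators (van de Geer 2000), keeping track of the leading constant.

Put $N=|O|$. By the law of large numbers, $N/(nm)\to\theta\iint\gamma>0$ in probability. Likewise, the Gram matrix $(nm)^{-1}\sum_O(x_i,1,t_j)^\top(x_i,1,t_j)$ converges to the matrix of the quadratic form

$$
(b,b_0,b_1)\mapsto\theta\iint\gamma\,\{(b\chi+b_0+b_1t)^2+b^2\tau^2\},
$$

which is positive definite. We may therefore condition on a design with $N\ge cnm$ and with smallest Gram eigenvalue at least $c$. The bounds below are uniform over such designs, over the parameters and over the error laws.

For a perturbation $(b,w)\in\mathbb R\times V$, write

$$
v_{ij}=bx_i+w(\mathbf p_i,t_j),\qquad \|v\|_N^2=N^{-1}\sum_Ov_{ij}^2 .
$$

Consider the set where $\|v\|_N\le1$ and $P(w)\le9R^2$. By Lemma A.1(ii), $w$ is an affine function of time plus a function bounded in $H^2$, and hence in supremum norm. The Gram bound then controls $b$ and the affine part. Thus $\max|v_{ij}|\le C$ on this set. Assumption 4 gives, for a fixed $c_0>0$,

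$$
\mathbb E\{\rho_\alpha(e_{ij}-v_{ij})-\rho_\alpha(e_{ij})\}=\int_0^{v_{ij}}\{\mathbb P(e_{ij}\le s)-\alpha\}\,ds\ge c_0v_{ij}^2 .
$$

Define

$$
\|(b,w)\|_*^2=\frac{2c_0}\lambda\|v\|_N^2+P(w).
$$

By the same argument, this is a Hilbert norm on $\mathbb R\times V$. Since $\lambda\to0$, the ball $\mathcal B=\{\|(b,w)\|_*\le3R\}$ eventually lies in the set just considered, and $\|v\|_N\le C\sqrt\lambda$ on $\mathcal B$.

Let $Z_*$ be the supremum over $\mathcal B$ of the absolute value of the centred process $N^{-1}\sum_O\{\rho_\alpha(e_{ij}-v_{ij})-\rho_\alpha(e_{ij})\}$. A bounded subset of $H^2$ on a three-dimensional cube has supremum-norm entropy at most $Cu^{-3/2}$ at radius $u$ (Birman and Solomjak 1967). By extension, and since there are only three further bounded coefficients, the same bound holds for the vectors $v$ arising from $\mathcal B$. The loss is 1-Lipschitz. Symmetrisation, contraction and Dudley's entropy bound (Ledoux and Talagrand 1991) give

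$$
\mathbb EZ_*\le\frac C{\sqrt N}\int_0^{C\sqrt\lambda}u^{-3/4}\,du\le CN^{-1/2}\lambda^{1/8}=o(\lambda),
$$

where the last step uses (4).

Let $(\beta,f)$ be the true parameter and put $\Psi(b,w)=J(\beta+b,f+w)-J(\beta,f)$. On $\mathcal B$,

$$
\Psi(b,w)\ge\frac\lambda2\|(b,w)\|_*^2+\lambda P(f,w)-Z_* . \tag{11}
$$

Since $|P(f,w)|\le R\,P(w)^{1/2}$, the right side is at least $\frac32\lambda R^2-Z_*$ on the boundary of $\mathcal B$. This is positive with probability tending to one. The functional $\Psi$ is convex and continuous, $\Psi(0,0)=0$, and $\mathcal B$ is weakly compact. On that event, a global minimiser therefore exists and all minimisers lie in $\mathcal B$.

Let $(\hat b,\hat w)$ be one of them. The loss is convex and the penalty is quadratic, so

$$
0=\Psi(0,0)\ge\Psi(\hat b,\hat w)+\frac\lambda2P(\hat w).
$$

Combining this with (11) gives

$$
\|(\hat b,\hat w)\|_*^2\le\frac{2Z_*}\lambda+2R\,P(\hat w)^{1/2}-P(\hat w)\le R^2+\frac{2Z_*}\lambda .
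$$

Now put $\mu=2c_0/(n\lambda)$. Since $N\le nm$, using $-\hat w$ in (3) shows that $\hat b^2K_\mu\le\|(\hat b,\hat w)\|_*^2$. Hence

$$
|\hat\beta-\beta|^2\le\frac{R^2+2Z_*/\lambda}{K_\mu}.
$$

Condition (4) implies $\mu/n\ge2c_0n^{\epsilon_0}$ and $m/n^{5/2}\to\infty$. Thus $L(\mu)\sim\log\log n\sim L(m)$. Theorem 3.1(b) gives $R/\sqrt{K_\mu}=a_{n,m}(1+o_p(1))$, and $Z_*/\lambda\to0$ uniformly in probability. ∎
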